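# A Short Proof of Acceleration in Imitation Learning with Predictive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Every round of online imitation learning requires new interactions with the environment, which makes fast convergence valuable. Cheng, Yan, Theodorou and Boots showed that their algorithm MoBIL-Prox, which learns to predict its next gradient, has weighted average regret $O(1/N^2)$, plus an $O(1/N)$ term due to noise and model misspecification. We give a one-page proof of this theorem with the same leading constants, for constrained problems in any norm. The proof follows one number: a weighted sum of the optimal values of the policy objective and the model objective. It uses only quadratic growth at a minimizer, completing a square, and integral estimates of power sums. It also makes the remainder explicit and needs no bound on the predicted gradients.

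## 1 INTRODUCTION

Imitation learning (IL) trains a policy by querying an expert. In online IL [1], the learner runs its current policy, asks the expert about the states it visited, and updates. When the costs are strongly convex, Follow-the-Leader (FTL) has average regret $O(\ln N/N)$ after $N$ rounds.

These costs can be predicted, since the dynamics and the expert stay fixed. Cheng et al. [2] exploit this in MoBIL-Prox, which combines the look-ahead step of Mirror-Prox [3, 4] with a gradient model learned online. Their main result [2, Theorem 4.2] gives the rate $O(1/N^2)$ and quantifies the effects of noise and of an imperfect model class.

Their proof, the only one we know of, draws on eleven lemmas. It derives a refined regret bound for the policy and a second regret bound for the model. It then controls the terms left over from the early rounds by a perturbation bound for minimizers. General results on learning with predictions [5–8] offer substitutes for the regret bounds, but leave the rest of this argument in place.

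We work directly with the optimal values of the two objectives that the algorithm minimizes. The policy value is at most the negative of the regret. A prediction error can lower the policy value, but the same error raises the model value, so it cancels from a suitable weighted sum. The early rounds take one line, because no single round can lower the policy value by much, whichever policy is played. The individual inequalities are classical, and Section 4.4 gives their sources.

## 2 PRELIMINARIES

### 2.1 Problem Setup

Let $\Pi$ be a compact convex set of policy parameters in a space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $F(\pi',\pi)$ be the expected imitation loss of $\pi$ on the states visited by $\pi'$. In round $n$ the learner plays $\pi_n\in\Pi$ and observes an unbiased estimate $\tilde f_n$ of $f_n=F(\pi_n,\cdot)$.

Fix $p>1$ and put
$$w_n=n^p,\qquad v_n=n^{p-1},\qquad W_n=\sum_{m=1}^n w_m,\qquad V_n=\sum_{m=1}^n v_m .$$
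The quantity to be bounded is
$$\mathcal R(p)=\frac{\mathbb E[\mathrm{regret}^w]}{W_N},\qquad \mathrm{regret}^w=\max_{\pi\in\Pi}\sum_{n=1}^N w_n\big(\tilde f_n(\pi_n)-\tilde f_n(\pi)\big).$$
It governs the performance, relative to the expert, of a policy $\pi_n$ drawn with probability $w_n/W_N$ [1, 2].

A predictive model $\hat F$ belongs to a convex subset $\hat{\mathcal F}$ of a normed space. It supplies a vector field $\nabla_2\hat F(\pi,\pi)$ that approximates $\nabla_2F(\pi,\pi)$, the gradient of $F$ in its second argument. Its cost $h_n$ in round $n$ satisfies
$$h_n(\hat F)\ge\|\nabla_2F(\pi_n,\pi_n)-\nabla_2\hat F(\pi_n,\pi_n)\|_*^2 . \tag{1}$$
The learner observes an estimate $\tilde h_n$ of $h_n$. This estimate is unbiased given everything determined before the data of round $n$ are drawn.

### 2.2 Three Elementary Facts

A function $\phi$ on a convex set is $\lambda$-strongly convex, for $\lambda\ge0$, if for all $x,y$ and $\tau\in[0,1]$,
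$$\phi\big((1-\tau)x+\tau y\big)\le(1-\tau)\phi(x)+\tau\phi(y)-\tfrac\lambda2\tau(1-\tau)\|y-x\|^2 .$$
If $x$ minimizes $\phi$ on the set, the left side is at least $\phi(x)$. Subtracting $\phi(x)$, dividing by $\tau$ and letting $\tau\to0$ gives *quadratic growth*:
$$\phi(y)\ge\phi(x)+\tfrac\lambda2\|y-x\|^2 . \tag{2}$$
Completing the square gives, for $a>0$,
$$\tfrac a2t^2-bt\ge-\frac{b^2}{2a}. \tag{3}$$
Comparing sums with integrals gives, for $q>0$,
$$W_n\ge\frac{n^{p+1}}{p+1},\qquad V_n\ge\frac{n^p}{p},\qquad \sum_{n=1}^Nn^{q-1}\le\frac{(N+1)^q}{q}\le\frac{e^{q/N}N^q}{q}. \tag{4}$$

## 3 LEARNING WITH A PREDICTIVE MODEL

### 3.1 Surrogate Costs

Let $\mu_f$ be the strong convexity modulus of the costs $\tilde f_n$. Fix $\alpha\in(0,1]$, and write $\mu=\alpha\mu_f$ and $g_n=\nabla\tilde f_n(\pi_n)$. The algorithm uses a $\mu$-strongly convex regularizer $r_n$ with minimum $r_n(\pi_n)=0$, which gives a lower model of the cost:
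$$\langle g_n,\pi-\pi_n\rangle+r_n(\pi)\le\tilde f_n(\pi)-\tilde f_n(\pi_n)\qquad(\pi\in\Pi). \tag{5}$$
In a Euclidean norm one can take $r_n=\frac\mu2\|\cdot-\pi_n\|^2$. In any norm one can take $\alpha$ times the Bregman divergence of $\tilde f_n$ at $\pi_n$.

The proof in [2] also starts from (5). We treat (5) as part of the definition of $r_n$, because the theorem is false without it (Appendix B).

### 3.2 The Algorithm: MoBIL-Prox

Define the policy objective and the model objective by
$$\Phi_n(\pi)=\sum_{m=1}^nw_m\big(\langle g_m,\pi-\pi_m\rangle+r_m(\pi)\big),\qquad H_n(\hat F)=\sum_{m=1}^nv_m\tilde h_m(\hat F),$$
with $\Phi_0=0$ and $H_0=0$. Starting from any $\pi_1$ and $\hat F_1$, MoBIL-Prox computes after round $n$
$$\hat F_{n+1}=\operatorname*{arg\,min}_{\hat{\mathcal F}}H_n,\qquad \hat\pi_{n+1}=\operatorname*{arg\,min}_\Pi\Phi_n,\qquad \pi_{n+1}=\operatorname*{arg\,min}_\Pi\big(\Phi_n+w_{n+1}\langle\hat g_{n+1},\cdot\rangle\big). \tag{6}$$
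Here $\hat g_{n+1}$ is a possibly biased estimate of $\nabla_2\hat F_{n+1}(\hat\pi_{n+1},\hat\pi_{n+1})$. As in [2], the minimizers are taken to exist. Our $\Phi_n$ differs from the objective in [2] by a constant, so the iterates are the same.

## 4 THEORETICAL ANALYSIS

### 4.1 Assumptions

The assumptions are those of [2].

**Assumption 1 (Models).** For each $\hat F\in\hat{\mathcal F}$, the map $\pi\mapsto\nabla_2\hat F(\pi,\pi)$ is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$.

**Assumption 2 (Costs).** Almost surely, $\tilde f_n$ and $\tilde h_n$ are strongly convex with moduli $\mu_f,\mu_h>0$, and their gradients have dual norms at most $G_f$ and $G_h$, respectively.

**Assumption 3 (Noise).** $\mathbb E\|g_n-\nabla_2F(\pi_n,\pi_n)\|_*^2\le\sigma_g^2$ and $\mathbb E\|\hat g_n-\nabla_2\hat F_n(\hat\pi_n,\hat\pi_n)\|_*^2\le\sigma_{\hat g}^2$.

**Assumption 4 (Expressiveness).** For all $N$ and all positive $\theta_1,\dots,\theta_N$ with sum $1$,
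$$\mathbb E\Big[\max_{\{\pi_n\}}\min_{\hat F\in\hat{\mathcal F}}\sum_{n=1}^N\theta_n\tilde h_n(\hat F)\Big]\le\epsilon .$$

### 4.2 Performance of MoBIL-Prox

**Theorem 1** ([2, Theorem 4.2], with an explicit remainder). *Under Assumptions 1–4, for every $p>1$ and $N\ge1$,*
$$\mathcal R(p)\le\frac{(p+1)^2e^{p/N}}{\alpha\mu_f}\left(\frac{G_h^2}{\mu_h}\,\frac p{p-1}\,\frac1{N^2}+\frac2p\,\frac{\sigma_g^2+\sigma_{\hat g}^2+\epsilon}{N}\right)+\frac{(p+1)\nu_p}{N^{p+1}},$$
*where $\nu_p$ does not depend on $N$:*
$$\nu_p=\frac{G_f^2}{2\alpha\mu_f}W_{n_0},\qquad n_0=\Big\lfloor(p+1)\Big(1+\frac{2L}{\alpha\mu_f}\Big)\Big\rfloor .$$

*Proof.* Put
$$A_n=\min_\Pi\Phi_n,\qquad B_n=\min_{\hat{\mathcal F}}H_n,\qquad c=\frac{2(p+1)}\mu .$$
By (5), $\mathrm{regret}^w\le-A_N$. By Assumption 4, $\mathbb EB_N\le\epsilon V_N$. We bound how far $P_n=A_n+cB_n$ can fall in one round.

**The policy value, $n\le n_0$.** By (2), $r_n(\pi)\ge\frac\mu2\|\pi-\pi_n\|^2$. So (3) gives $\langle g_n,\pi-\pi_n\rangle+r_n(\pi)\ge-G_f^2/(2\mu)$ for every $\pi$, and hence
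$$A_n-A_{n-1}\ge-\frac{w_nG_f^2}{2\mu}. \tag{7}$$

**The policy value, $n>n_0$.** Let $s=\|\hat\pi_{n+1}-\pi_n\|$ and $d=\|\pi_n-\hat\pi_n\|$. The point $\pi_n$ minimizes both $\Phi_{n-1}+w_n\langle\hat g_n,\cdot-\pi_n\rangle$ and $w_nr_n$. It therefore minimizes their sum $\Phi_n-w_n\langle g_n-\hat g_n,\cdot-\pi_n\rangle$, which is $\mu W_n$-strongly convex. Apply (2) to this sum, and then to $\Phi_{n-1}$:
$$\begin{aligned}
A_n&\ge\Phi_{n-1}(\pi_n)+\frac{\mu W_n}2s^2-w_n\|g_n-\hat g_n\|_*\,s\\
&\ge A_{n-1}+\frac{\mu W_{n-1}}2d^2+\frac{\mu W_n}2s^2-w_n\|g_n-\hat g_n\|_*\,s .
\end{aligned} \tag{8}$$
Let $\xi_n$ and $\hat\xi_n$ be the two norms in Assumption 3. The triangle inequality, (1) and Assumption 1 give
$$\|g_n-\hat g_n\|_*\le\xi_n+\sqrt{h_n(\hat F_n)}+Ld+\hat\xi_n .$$
Pair each of these four terms with a quarter of $\frac{\mu W_n}2s^2$ and apply (3):
$$A_n-A_{n-1}\ge\frac{\mu W_{n-1}}2d^2-\frac{2w_n^2}{\mu W_n}\big(\xi_n^2+h_n(\hat F_n)+L^2d^2+\hat\xi_n^2\big).$$
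By (4) and $n>n_0$, we have $W_n\ge W_{n-1}\ge(\frac n{p+1}-1)w_n\ge2Lw_n/\mu$. So the total coefficient of $d^2$ is nonnegative. Also $2w_n^2/(\mu W_n)\le cv_n$ by (4). Thus
$$A_n-A_{n-1}\ge-cv_n\big(\xi_n^2+\hat\xi_n^2+h_n(\hat F_n)\big). \tag{9}$$

**The model value, $n\ge1$.** Let $t=\|\hat F_{n+1}-\hat F_n\|$. Use (2) for $H_{n-1}$ and the strong convexity of $\tilde h_n$, followed by (3) and (4):
$$\begin{aligned}
B_n&=H_{n-1}(\hat F_{n+1})+v_n\tilde h_n(\hat F_{n+1})\\
&\ge B_{n-1}+\frac{\mu_hV_{n-1}}2t^2+v_n\Big(\tilde h_n(\hat F_n)-G_ht+\frac{\mu_h}2t^2\Big)\\
&\ge B_{n-1}+v_n\Big(\tilde h_n(\hat F_n)-\frac{pG_h^2}{2\mu_hn}\Big).
\end{aligned} \tag{10}$$

**The sum.** The model $\hat F_n$ is fixed before the data of round $n$ are drawn, so $\mathbb E\tilde h_n(\hat F_n)=\mathbb Eh_n(\hat F_n)\ge0$. Add $c$ times (10) to (7) or (9), and take expectations. The model error can be dropped in the first case, and it cancels in the second:
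$$\mathbb E[P_{n-1}-P_n]\le cv_n\Big(\sigma_g^2+\sigma_{\hat g}^2+\frac{pG_h^2}{2\mu_hn}\Big)+\mathbf 1\{n\le n_0\}\,\frac{w_nG_f^2}{2\mu}.$$
Sum over $n\le N$. Since $P_0=0$ and $\mathrm{regret}^w\le-A_N=cB_N-P_N$,
$$\mathbb E[\mathrm{regret}^w]\le c\,(\sigma_g^2+\sigma_{\hat g}^2+\epsilon)\sum_{n=1}^Nn^{p-1}+\frac{c\,pG_h^2}{2\mu_h}\sum_{n=1}^Nn^{p-2}+\nu_p . \tag{11}$$
By (4), the two sums are at most $e^{p/N}N^p/p$ and $e^{p/N}N^{p-1}/(p-1)$. Dividing by $W_N\ge N^{p+1}/(p+1)$ proves the theorem. ∎

### 4.3 Consequences

The same inequalities give two more results, both proved in Appendix A. The first is the guarantee for MoBIL-VI, the conceptual algorithm of [2]. That algorithm observes $f_n$ and $h_n$ exactly, updates the model as in (6), and chooses $\pi_n$ so that
$$\Big\langle\sum_{m<n}w_m\nabla f_m(\pi_n)+w_n\nabla_2\hat F_n(\pi_n,\pi_n),\ \pi-\pi_n\Big\rangle\ge0\qquad(\pi\in\Pi). \tag{12}$$

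**Corollary 2** ([2, Theorem 4.1]). *Under Assumptions 2 and 4, if (12) holds for all $n\ge1$, then MoBIL-VI satisfies*
$$\mathcal R(p)\le\frac{(p+1)^2e^{p/N}}{2\mu_f}\left(\frac{pG_h^2}{2(p-1)\mu_h}\,\frac1{N^2}+\frac\epsilon{pN}\right).$$
*If $\pi_1$ is arbitrary, the bound holds with $G_f^2/(2\mu_fW_N)$ added.*

The second sharpens Theorem 1 for a realizable model class. The analogous benefit of an expressive policy class is studied in [9].

**Corollary 3.** *If $\epsilon=0$ and every $\tilde h_n$ is nonnegative, the term containing $G_h$ can be deleted from Theorem 1. If also $\sigma_g=\sigma_{\hat g}=0$, then $\mathcal R(p)\le(p+1)\nu_p/N^{p+1}$.*

### 4.4 Comparison

The proof in [2] uses its Lemmas 3.2, 4.1–4.3, C.1 and H.1–H.6, together with a computation from its analysis of MoBIL-VI. Ours is simpler in three ways.

1. **It never bounds the distance between iterates.** The original applies its prediction-based bound from the first round on, which leaves positive multiples of $\|\pi_n-\hat\pi_n\|^2$. Controlling them takes a perturbation lemma and the bound $\|\hat g_n\|_*\le G_f$, which is not among the stated assumptions. Inequality (7) replaces this whole part and does not involve $\hat g_n$.
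2. **It needs no general regret lemma.** Each surrogate vanishes at the policy played, so the regret is bounded by an optimal value from the outset. The two uses of quadratic growth in (8) do the work of the Stronger FTL Lemma and of the bound for FTL with prediction.
3. **It treats both learners in one telescoping sum.** The model error cancels in the round in which it occurs. No separate regret theorem for the model is invoked.

Several ingredients come from earlier work. Nesterov and Scrimali [10] track the optimal value of a sum of quadratic models for strongly monotone variational inequalities with a known operator; theirs is the closest argument to ours. Inequality (10) is the standard one-round estimate for strongly convex FTL (see [11, 12]). Absorbing a Lipschitz error into two squared distances goes back to the analysis of Mirror-Prox [3], and Cohen, Sidford and Tian [13] give a very short version for exact operators.

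The four-term splitting of $g_n-\hat g_n$ is taken from [2]. So is the observation that adding $r_n$ leaves $\pi_n$ optimal (see also [12]). Minimizing (8) over $s$ recovers the one-round form of [2, Lemma 4.2]. Our contribution is the direct route through $P_n$ and the treatment of the early rounds.

## 5 CONCLUSION

The accelerated rate of MoBIL-Prox follows from comparing two optimal values in consecutive rounds. After a fixed number of rounds, curvature absorbs the error of querying the model at $\hat\pi_n$ instead of $\pi_n$, and the growth of the model value offsets the model's own error. The noise, the misspecification and the cost of learning the model give the leading terms of the bound. The early rounds give the remainder.

## A Remaining Proofs

Theorem 1 does not depend on either appendix.

**Proof of Corollary 2.** Take $\alpha=1$, let $r_n$ be the Bregman divergence of $f_n$ at $\pi_n$, and set $\hat g_n=\nabla_2\hat F_n(\pi_n,\pi_n)$. Then $\Phi_n=\sum_{m\le n}w_m(f_m-f_m(\pi_m))$, and (12) says that $\pi_n$ minimizes $\Phi_{n-1}+w_n\langle\hat g_n,\cdot\rangle$. So the first line of (8) holds in every round.

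We have $\Phi_{n-1}(\pi_n)\ge A_{n-1}$, and $\|g_n-\hat g_n\|_*^2\le h_n(\hat F_n)$ by (1). Hence (3) and (4) give
$$A_n-A_{n-1}\ge-\tfrac c4\,v_nh_n(\hat F_n).$$
Adding $c/4$ times (10) and summing gives (11) with $c/4$ in place of $c$, and without the noise terms or $\nu_p$. Now apply (4). If $\pi_1$ is arbitrary, use (7) for the first round. ∎

**Proof of Corollary 3.** Here $B_N\ge0$ and $\mathbb EB_N\le0$. So, almost surely, $\hat F_{N+1}$ is a common zero of $\tilde h_1,\dots,\tilde h_N$. It is then the unique minimizer of each of $H_1,\dots,H_N$. For $2\le n\le N$ it follows that $\hat F_n=\hat F_{N+1}$, and so $\mathbb Eh_n(\hat F_n)=\mathbb E\tilde h_n(\hat F_n)=0$. Summing (7) and (9) alone gives
$$\mathbb E[\mathrm{regret}^w]\le\nu_p+c(\sigma_g^2+\sigma_{\hat g}^2)V_N,$$
and (4) finishes the proof. ∎

**Exponents $0\le p\le1$.** Up to (11), the hypothesis $p>1$ was needed only for $V_n\ge n^p/p$. For $0\le p\le1$ we have $V_n\ge nv_n=n^p$ instead. So (11) holds with $G_h^2$ in place of $pG_h^2$. When $\sigma_g=\sigma_{\hat g}=\epsilon=0$, this gives the rates noted in [2]: $O(\ln N/N^2)$ for $p=1$, and $O(N^{-1-p})$ for $p<1$.

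## B Two Remarks on the Original Statement

**Condition (5) cannot be dropped.** In [2], inequality (5) is inferred from the strong convexity of $\tilde f_n$ and $r_n$. Strong convexity only bounds $r_n$ from below, so (5) has to be read as a requirement on $r_n$. The following example shows that the theorem fails otherwise.

Take $\Pi=[0,1]$, $F(\pi',\pi)=\pi^2/2$, $\pi_1=1$, and no noise. Let the models be the fields $\pi\mapsto\pi+\theta$ for $\theta\in[-1,1]$, with $h_n(\theta)=\theta^2$ and initial model $\theta=0$. Assumptions 1–4 hold with $\mu_f=1$ and $\epsilon=0$, and the model stays exact. Take $\alpha=1$ and
$$r_n(\pi)=\tfrac12(\pi-\pi_n)^2+(1+2^p)|\pi-\pi_n| .$$
This function is $1$-strongly convex and has its minimum $0$ at $\pi_n$.

If $\pi_1=\dots=\pi_n=1$, then
$$\Phi_n(\pi)=W_n\big(2^p(1-\pi)+\tfrac12(1-\pi)^2\big).$$
Hence $\hat\pi_{n+1}=1$ and $\hat g_{n+1}=1$. Since $w_{n+1}\le2^pW_n$, also $\pi_{n+1}=1$. Thus $\mathcal R(p)=1/2$ for every $N$, while the bound tends to zero.

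**The constant $\nu_p$.** Theorem 4.2 of [2] asserts $\nu_p=O(1)$. Our constant depends on the same parameters as the one given in the appendix of [2], which is
$$2e\Big(\frac{(p+1)LG_f}{\mu}\Big)^2\sum_{n=2}^{n_{\rm ceil}}n^{2p-2}-\frac{eG_f^2}2\sum_{n=2}^{n_{\rm ceil}}(n-1)^{p+1}n^{p-1},\qquad n_{\rm ceil}=\Big\lceil\frac{2\sqrt e\,(p+1)LG_f}{\mu}\Big\rceil .$$
That expression cannot be used as printed. For $L>0$ and $G_f\to\infty$, its two terms have orders $G_f^{2p+1}$ and $G_f^{2p+3}$, so it tends to $-\infty$. Yet enlarging $G_f$ preserves the assumptions and leaves the regret unchanged. Theorem 1 supplies a valid value.
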